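# Lyapunov Design of a Success-Based $(1,\lambda)$-ES for Quasiconvex Functions of Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Wanner and Fonseca (2016) showed that a $(1,\lambda)$ Evolution Strategy with success-based step-size adaptation converges exponentially fast, for suitable parameters, on symmetric strictly unimodal functions of one variable. That result is extended here to every dimension, to asymmetric functions, and to a class of isotropic mutations that includes the uniform and Gaussian ones. For each dimension, mutation law and $\lambda\ge2$, there is a region of adaptation parameters that does not depend on the objective function. In this region, almost sure exponential convergence holds from every initial state, on every quasiconvex function that has a unique minimizer, has level sets of measure zero, and meets two local flatness conditions. All strictly unimodal functions of one variable are covered, as are all smooth strongly convex functions, whatever their condition number. The size of the region comes from a compactness argument and is not explicit. On convex quadratics with Gaussian mutations, the parameters can also be chosen independently of the dimension.

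**Keywords:** Step-size Adaptation, Comma Selection, Lyapunov Function, Quasiconvexity, Convergence Rate

## 1 Introduction

An Evolution Strategy (ES) with comma selection discards its parent even when all offspring are worse. On an asymmetric or ill-conditioned function, one such step can raise the objective value by a factor that no choice of parameters bounds in advance. This is the main obstacle to proving that a single parameter setting works on a large class of functions.

Correa, Wanner and Fonseca [1, Proposition 2] obtained such a guarantee for a success-based $(1,\lambda)$-ES on symmetric strictly unimodal functions of one variable. All these functions rank points in the same way as the distance to the optimum, so the required expectations can be computed. Other function classes, other mutation distributions and several variables were left as future work.

The present work makes all three extensions for the same adaptation rule. Its main estimate bounds the expected sum of the $p$-th powers of all future step sizes, for $1<p<2$, uniformly over quasiconvex functions with a unique minimizer and null level sets. This sum then takes the place of the distance to the optimum in the Lyapunov function. Under local flatness conditions, exponential convergence follows. The condition number affects the rate bound, but not the admissible parameters.

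## 2 Literature Review

The analysis in [1] follows the stochastic Lyapunov method of Semenov and Terkel [2]. It uses the function $\ln(|x|+wd)-k\ln d$ of the position $x$ and step size $d$, attributed there to Wanner, Fonseca, Cardoso and Takahashi. The term $-k\ln d$ is borrowed from that work.

Much is now known about elitist selection. Akimoto et al. [3] proved linear (that is, exponential) convergence of the $(1+1)$-ES on a class containing the smooth strongly convex functions. Morinaga et al. [4] obtained, in large dimension $n$, a decay constant of order at least $1/(n\kappa)$ for condition number $\kappa$. On quadratics, their bound is the smallest eigenvalue of the Hessian divided by its trace. He [5] treated smooth Polyak–Łojasiewicz functions. These proofs use the fact that the objective value never increases.

For comma selection, Rudolph [6] studied strongly convex functions with step sizes prescribed by the gradient norm. Adaptive step sizes have mostly been studied through normalized Markov chains, following Auger [7]. In this way, Touré, Auger and Hansen [8] established linear behavior on smooth scaling-invariant functions, without determining the sign of the rate. Gissler [9] recently proved that the rate corresponds to convergence on quadratics, under parameter bounds that depend on the Hessian. He deduced local convergence, with high probability, near a nondegenerate minimum of a possibly multimodal function. These results concern other adaptation rules. None gives global convergence of an adaptive comma strategy on all smooth strongly convex functions.

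Two ideas from other fields are used below. Steepest descent curves of quasiconvex functions are *self-contracted*, and the length of such a curve is bounded in terms of its diameter [10–12]. Lemma 3 is a discrete, perturbed form of the cone argument behind that bound. Counting the moves of a random path at each scale is a standard device in the study of the $p$-variation of martingales [13].

## 3 The ES Under Study

Let $n\ge1$, $\lambda\ge2$ and $0<\alpha_f<1<\alpha_s$. Starting from $x_0\in\mathbb R^n$ and $d_0>0$, the strategy is

$$
x_{t+1}=\operatorname*{arg\,min}_{x\in\{x_t+d_t\mu_{i,t}\,:\ 1\le i\le\lambda\}}f(x),\qquad
d_{t+1}=\begin{cases}\alpha_sd_t&\text{if }f(x_{t+1})\le f(x_t),\\ \alpha_fd_t&\text{otherwise.}\end{cases}\tag{1}
$$

The $\mu_{i,t}$ are independent copies of a vector $\mu$ with $E\|\mu\|^2<\infty$. Its density is assumed to be spherically symmetric, bounded, and bounded away from zero on the unit ball. The standard Gaussian qualifies. So does the uniform law on the unit ball, which for $n=1$ gives the algorithm of [1].

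It is convenient to replace the two factors by $\beta>0$ and $\delta$, defined through

$$
\alpha_s=e^{\beta(2^{-\lambda}+\delta)},\qquad \alpha_f=e^{-\beta(1-2^{-\lambda}-\delta)}.\tag{2}
$$

Thus $\beta=\ln(\alpha_s/\alpha_f)$ is the adaptation speed, and $1-2^{-\lambda}-\delta$ is the target success rate.

Let $\mathcal Q$ be the class of Borel functions $f:\mathbb R^n\to\mathbb R$ that have convex sublevel sets, Lebesgue-null level sets and a unique minimizer. The minimizer is placed at $0$ by translation. Ties in (1) have probability zero.

For $f\in\mathcal Q$, put $P(x,d)=\Pr[f(x+d\mu)\le f(x)]$. By convexity, $P$ is nonincreasing in $d$. The convex set $\{f<f(x)\}$ misses $x$, so it lies in a closed half-space with $x$ on its boundary. If $P(x,d)>0$, then $\{f\le f(x)\}$ lies in the same half-space, since it is convex, has interior points, and differs from the former set by a null set. Hence $P\le1/2$, and the *success deficit*

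$$
h(x,d)=(1-P(x,d))^\lambda-2^{-\lambda}
$$

is nonnegative. Writing $h_t=h(x_t,d_t)$, generation $t$ succeeds with conditional probability $1-2^{-\lambda}-h_t$.

The following flatness conditions say that sublevel sets resemble half-spaces at small scales.

- **(F1)** For each $z\ne0$, $P(x,d)\to1/2$ as $(x,d)\to(z,0)$.
- **(F2)** $P(x,d)\to1/2$ as $x\to0$ and $d/\|x\|\to0$.

Under (F2), for each $\delta>0$ there are $r>0$ and $\gamma\in(0,1]$ such that

$$
h(x,d)\le\delta/2\quad\text{whenever }\|x\|\le r\text{ and }d\le\gamma\|x\|.\tag{3}
$$

The following examples may be composed with any strictly increasing function.

**(A)** Every strictly unimodal function on $\mathbb R$ lies in $\mathcal Q$, even if it is asymmetric or discontinuous. Since $P(x,d)\ge\Pr[0\le\mu\le|x|/d]$, both conditions hold, with $\gamma$ independent of $f$.

**(B)** Let $f$ be quasiconvex with unique minimizer $0$, and $C^1$ with nonzero gradient away from $0$. Then $f\in\mathcal Q$. Condition (F1) holds because $(f(x+d\mu)-f(x))/d\to\langle\nabla f(z),\mu\rangle$. This includes every $C^1$ convex function with a unique minimizer. If $f$ is also positively homogeneous, (F2) follows by scaling and compactness of the unit sphere.

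**(C)** Let $f$ be as in (B), and suppose that near $0$ it is $m$-strongly convex with $\kappa m$-Lipschitz gradient. Put $g=\nabla f(x)$, so that $\|g\|\ge m\|x\|$ there. If $d\le\gamma\|x\|$, an offspring in that neighborhood is at least as good as $x$ whenever $\langle g,\mu\rangle/\|g\|\le-\kappa\gamma\|\mu\|^2/2$. The probability of leaving the neighborhood tends to zero with $\|x\|$. Thus (F2) holds, and (3) holds with $\gamma=c/\kappa$, where $c>0$ depends only on $\delta$, $\lambda$ and the law of $\mu$.

## 4 Theoretical Background

Let $E^{A_t}$ denote expectation given the history up to time $t$. The variable $\ln(d_{t+1}/d_t)$ is bounded by $\beta$ in absolute value and has conditional mean $\beta(\delta-h_t)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$
E^{A_t}(d_{t+1}/d_t)^s\le1+s\beta(\delta-h_t)+s^2\beta^2\qquad(|s|\beta\le1).\tag{4}
$$

The strong law for martingales with bounded increments also shows that $t^{-1}\ln d_t\to\beta\delta$ almost surely on the event $h_t\to0$. Therefore, if $\delta>0$ and (F1) holds, then almost surely

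$$
d_t\to0\ \text{ and }\ x_t\to x_\infty\quad\Longrightarrow\quad x_\infty=0.\tag{5}
$$

The next criterion is a multiplicative version of the Lyapunov argument in [1, 2]. It needs no variance bound.

**Proposition 1.** *Let $f\in\mathcal Q$, $\beta,\delta\in(0,1/2]$, $p\in(1,2]$, $\theta\in(0,1]$ and $r\in(0,\infty]$. Let $U(x,d)$ be finite, measurable and at least a positive multiple of $d^p$, and put $U_t=U(x_t,d_t)$. Suppose that*

$$
E^{A_t}U_{t+1}\le\big(1-\beta\theta\,\mathbf 1\{h_t>\delta/2\}\big)U_t\quad\text{whenever }\|x_t\|\le r.
$$

*Then, almost surely on the event that $\|x_t\|\le r$ for all large $t$, the sequence $x_t$ has a limit $x_\infty$, and*

$$
\limsup_{t\to\infty}\frac1t\ln\big(\|x_t-x_\infty\|+d_t\big)\le-\frac{\beta\delta^2\theta}{32}.
$$

*Proof.* Put $k=\delta\theta/4$, $a=k\beta\delta/8$ and $Z_t=(U_td_t^{-k})^{1/2}$. By the Cauchy–Schwarz inequality,

$$
\left(\frac{E^{A_t}Z_{t+1}}{Z_t}\right)^2\le\frac{E^{A_t}U_{t+1}}{U_t}\,E^{A_t}(d_{t+1}/d_t)^{-k}.
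$$

Let $\|x_t\|\le r$. If $h_t\le\delta/2$, then (4) bounds the right side by $1-k\beta\delta/2+k^2\beta^2\le e^{-2a}$. Otherwise it is at most $(1-\beta\theta)e^{k\beta}\le e^{-2a}$.

Thus, given the history up to any time $s$, the process $e^{at}Z_t\mathbf 1\{\|x_u\|\le r\text{ for }s\le u<t\}$ is a nonnegative supermartingale, and so is almost surely bounded. Since $0<(p-k)/2\le1$, this gives $d_t=O(e^{-at})$ on the stated event. By the Borel–Cantelli lemma, $\max_i\|\mu_{i,t}\|\le t$ eventually. Hence $\sum_{u\ge t}\|x_{u+1}-x_u\|=O(te^{-at})$. ∎

The main result can now be stated.

**Proposition 2.** *Fix $n\ge1$, $\lambda\ge2$, a mutation law as in Section 3, and $p\in(1,2)$. There are $\varepsilon\in(0,1/2]$ and $C_0\ge1$, depending only on these data, such that the following holds for all $\beta,\delta\in(0,\varepsilon]$, all $f\in\mathcal Q$ and all initial states.*

1. *Almost surely, $d_t\to0$ and $x_t$ converges. Moreover,*
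$$E\sum_{t\ge0}d_t^p\le C_0\big(\|x_0\|^p+d_0^p/\beta\big).\tag{6}$$
2. *Under (F1), $x_t\to0$ almost surely.*
3. *Under (F1) and (F2), with $\gamma$ as in (3), almost surely*
$$\limsup_{t\to\infty}\frac1t\ln\big(\|x_t\|+d_t\big)\le-a,\qquad a=\frac{\beta\delta^2\gamma^p}{64\,C_0}.$$

In part 3, for each $a'<a$, both $\|x_t\|$ and $d_t$ are almost surely below $e^{-a't}$ for all large $t$. Proposition 2 of [1] follows by taking symmetric functions in (A) and uniform mutations. In (A), one rate bound serves all functions. In (C), one parameter setting serves all condition numbers, and $a$ is of order $\kappa^{-p}$, where $p$ may be fixed arbitrarily close to $1$.

The boundary $\delta=0$ cannot be lowered. If $\delta<0$, then (4) shows that $Ed_t^s$ decays geometrically for some $s\in(0,1]$. Hence $E\sup_t\|x_t-x_0\|^s=O(d_0^s)$. From $x_0\ne0$ and small $d_0$, the ES then misses the optimum with probability close to one, on every $f\in\mathcal Q$.

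On quadratics, the dependence on the dimension can be controlled as well.

**Proposition 3.** *Let $\mu$ be standard Gaussian and $\lambda\ge2$. There are $\varepsilon_\lambda,c_\lambda>0$, depending only on $\lambda$, with the following property. Let $\beta,\delta\in(0,\varepsilon_\lambda]$, let $n$ be arbitrary, and let $f(x)=x^THx/2$, where $H$ is symmetric positive definite with smallest eigenvalue $\ell$. Then, from every initial state, almost surely*

$$
\limsup_{t\to\infty}\frac1t\ln\big(\|x_t\|+d_t\big)\le-c_\lambda\,\beta\delta^4\,\frac{\ell}{\operatorname{tr}H}.
$$

For fixed parameters, this is the order obtained in [4] for the elitist strategy.

## 5 Convergence Rate Analysis

The Lyapunov function behind Proposition 2 is

$$
V(x,d)=\ln U(x,d)-k\ln d,\qquad U(x,d)=E\Big[\sum_{t\ge0}d_t^p\ \Big|\ x_0=x,\ d_0=d\Big],\tag{7}
$$

so that $Z_t=e^{V(x_t,d_t)/2}$ in Proposition 1. Summing a cost along trajectories is the usual construction in converse Lyapunov theory. The difficulty lies in proving (6), which takes three steps:

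1. Bounding the number of moves of each length in terms of the step sizes.
2. Showing that every state leads either to a long move or to a success deficit.
3. Combining these facts with the adaptation rule.

Fix $f\in\mathcal Q$ and a horizon $N$, and put $S_N=E\sum_{t<N}d_t^p<\infty$. The letter $C$ denotes constants that depend only on $n$, $\lambda$, $p$ and the law of $\mu$. Time intervals are intervals of integers in $[0,N]$, and $B(x,R)$ is the ball of center $x$ and radius $R$.

### Step 1: Counting moves

The first two lemmas show that the ES can move away from a better point only at the speed of a random walk.

**Lemma 1.** *Fix $y\in\mathbb R^n$, $D\ge0$ and $\eta>0$. Call $[s,t]$ a crossing if $\|x_s-y\|\le D$, $\|x_t-y\|\ge D+\eta$, and $f(x_u)\ge f(y)$ for $s\le u\le t$. The largest number $K(y,D,\eta)$ of disjoint crossings satisfies*

$$
EK(y,D,\eta)\le C\,E\sum_{t<N}\mathbf 1\{\|x_t-y\|<D+\eta\}\min(d_t^2/\eta^2,1).
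$$

*Proof.* Let $\psi$ be the squared distance to the closed ball of center $y$ and radius $D$. The key estimate is

$$
E^{A_t}\big[\psi(x_{t+1})\mathbf 1\{f(x_{t+1})\ge f(y)\}\big]\le\psi(x_t)+3\lambda d_t^2E\|\mu\|^2.\tag{8}
$$

To prove it, write $(x,d)=(x_t,d_t)$, let $q(u)=\varphi(\|u-x\|)$ be the density of one offspring, and put

$$
W(u)=\lambda\Pr\big[f(x+d\mu)>\max(f(u),f(y))\big]^{\lambda-1}.
$$

The function $Wq$ is at most the density of $x_{t+1}$, and equals it on $\{f\ge f(y)\}$. So $\int Wq\le1$, and the left side of (8) is at most $\int\psi Wq$. By quasiconvexity, $W$ is nonincreasing along each ray from $y$.

Let $\Gamma(u)=\int_{\|u-x\|}^\infty s\varphi(s)\,ds$. Then $\nabla\Gamma(u)=-(u-x)q(u)$ almost everywhere, and $n\int\Gamma=d^2E\|\mu\|^2$. In polar coordinates about $y$, with radius $\rho$, one has $\langle u-y,u-x\rangle q=-\rho\,\partial_\rho\Gamma$. On any initial segment of a ray, integration by parts gives

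$$
-\int_0^{\rho_1}\rho^n\partial_\rho\Gamma\,d\rho\le n\int_0^\infty\rho^{n-1}\Gamma\,d\rho.
$$

Now $W=\int_0^\lambda\mathbf 1\{W>w\}\,dw$, and each set $\{W>w\}$ meets a ray in an initial segment. Integrating over $w$ and over the rays yields

$$
\int\langle u-y,u-x\rangle Wq\,du\le\lambda d^2E\|\mu\|^2.
$$

The projection of $x$ onto the ball is $x-c(x-y)$ for some $c\in[0,1]$. Hence

$$
\psi(u)\le\psi(x)+2c\langle x-y,u-x\rangle+\|u-x\|^2\le\psi(x)+2c\langle u-y,u-x\rangle+\|u-x\|^2.
$$

Integration against $Wq$ proves (8).

The rest is an upcrossing argument. Whenever no attempt is running, $\|x_t-y\|\le D$ and $f(x_t)\ge f(y)$, start an *attempt*. Abort it as soon as $f(x_t)<f(y)$. Otherwise, complete it as soon as $\psi(x_t)\ge\eta^2$. Every crossing contains a completion time.

Let $Y_t$ be the number of completed attempts, plus $\psi(x_t)/\eta^2$ if an attempt is running. Then $Y_0=0$, and $Y_{t+1}=Y_t$ if no attempt is running at time $t$. If one is running, then $\|x_t-y\|<D+\eta$ and $Y_{t+1}-Y_t\le1$, while (8) gives $E^{A_t}Y_{t+1}-Y_t\le Cd_t^2/\eta^2$. Since $K(y,D,\eta)\le Y_N$, the lemma follows. ∎

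Taking $y=0$ and $D=\|x_0\|$ gives

$$
\Pr\Big[\max_{t\le N}\|x_t\|\ge\|x_0\|+\eta\Big]\le C\,E\sum_{t<N}\min(d_t^2/\eta^2,1).
$$

Integrate against $p\eta^{p-1}d\eta$. Since $p<2$, the quantity $\Delta=\max_{t\le N}\|x_t-x_0\|$ satisfies

$$
E\Delta^p\le C(\|x_0\|^p+S_N).\tag{9}
$$

The reference point is next allowed to depend on the whole path. Call $[s,t]$ an *$(\eta,A)$-retreat* if some $y\in\{x_0,\dots,x_N\}$ satisfies

$$
f(y)\le\min_{s\le u\le t}f(x_u),\qquad\|x_s-y\|\le A\eta,\qquad\|x_t-y\|\ge\|x_s-y\|+\eta.
$$

**Lemma 2.** *The largest number $J(\eta,A)$ of disjoint $(\eta,A)$-retreats satisfies*

$$
EJ(\eta,A)\le C_A\,E\sum_{t<N}\min(d_t^2/\eta^2,1),
$$

*where $C_A$ depends only on $A$, $n$, $\lambda$ and the law of $\mu$.*

*Proof.* Partition $\mathbb R^n$ into a grid of cubes $Q$ of diameter $\eta/8$. In each cube choose a minimizing sequence $(y_Q^j)_j$ for $f$, constant if the infimum is attained. For every $y\in Q$, one then has $f(y_Q^j)\le f(y)$ for all large $j$.

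Consider a retreat with reference point $y\in Q$, and such a $j$. Round $\|x_s-y_Q^j\|$ up to a multiple $D$ of $\eta/4$. Then $D\le\|x_s-y\|+3\eta/8\le(A+1)\eta$ and $\|x_t-y_Q^j\|\ge D+\eta/2$. The retreat is therefore a crossing, and

$$
J(\eta,A)\le\liminf_{j\to\infty}\sum_{Q,D}K(y_Q^j,D,\eta/2),
$$

where $D$ ranges over the multiples of $\eta/4$ in $[0,(A+1)\eta]$. At each time $t$, the number of pairs $(Q,D)$ with $\|x_t-y_Q^j\|<D+\eta/2$ is bounded in terms of $A$ and $n$. Lemma 1 and Fatou's lemma complete the proof. ∎

A path without retreats is nearly self-contracted, and this limits its number of moves.

**Lemma 3.** *There is a constant $c_n$ with the following property. Let $b\ge1$, and let $z_0,\dots,z_m\in\mathbb R^n$ have diameter at most $2b$. Suppose that $\|z_{i+1}-z_i\|\ge1$ for all $i<m$, and that*

$$
\|z_j-z_l\|\le\|z_i-z_l\|+\frac1{50b}\qquad(i<j\le l).
$$

*Then $m\le c_nb$.*

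*Proof.* Fix $i<m$. For $l>i$, one has $1\le\|z_{i+1}-z_i\|\le2\|z_l-z_i\|+1/50$, so $\|z_l-z_i\|\ge1/3$. For $i<j<l$,

$$
2\langle z_j-z_i,z_l-z_i\rangle=\|z_j-z_i\|^2+\|z_l-z_i\|^2-\|z_j-z_l\|^2\ge\frac19-\frac4{50}-\frac1{2500}>0.
$$

Thus the unit vectors $u_l$ pointing from $z_i$ to $z_l$, for $l>i$, have nonnegative inner products. Let $w$ be the point of least norm in their convex hull. By Carathéodory's theorem, $w$ is a convex combination of at most $n+1$ of them, so $\|w\|\ge2\sigma$, where $\sigma=1/(2\sqrt{n+1})$. Minimality gives $\langle w/\|w\|,u_l\rangle\ge\|w\|\ge2\sigma$ for all $l>i$.

From a fixed finite $\sigma$-net of the unit sphere, choose $v_i$ within $\sigma$ of $w/\|w\|$. Then $\langle v_i,z_l-z_i\rangle\ge\sigma/3$ for all $l>i$. Since the diameter is at most $2b$, each vector of the net is chosen for at most $6b/\sigma$ indices. ∎

Define the *$R$-times* by $\tau_0=0$ and $\tau_{i+1}=\inf\{t>\tau_i:\|x_t-x_{\tau_i}\|\ge R\}$. Let $G(R)$ be the number of $R$-times in $[1,N]$. Since $p>1$, one can fix $b\ge2$ so large that $M=\lfloor c_nb\rfloor+2$ satisfies $Mb^{-p}\le1/2$.

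**Lemma 4.** $\displaystyle E\sum_{j\in\mathbb Z}b^{jp}G(b^j)\le C(\|x_0\|^p+S_N).$

*Proof.* Fix $R$, and put $\eta=R/(150b)$ and $A=300b^2$. The $bR$-times divide $[0,N]$ into $G(bR)+1$ intervals, on each of which the path stays in a ball of radius $bR$. Within each interval, split the $R$-times into consecutive groups of $M$, with a remainder of fewer than $M$.

The time span of each full group $t_0<\dots<t_{M-1}$ contains an $(\eta,A)$-retreat. Indeed, suppose that it does not. Put $z_i=x_{t_i}$, and let $y_l$ be a best point visited during $[t_0,t_l]$. The interval from that visit to $t_l$ is not a retreat, so $\|z_l-y_l\|<\eta$. For $i<j\le l$, the interval $[t_i,t_j]$ is not a retreat either, so $\|z_j-y_l\|<\|z_i-y_l\|+\eta$. Hence

$$
\|z_j-z_l\|\le\|z_i-z_l\|+3\eta.
$$

After scaling by $1/R$, this contradicts Lemma 3.

Since $G(R)=0$ for $R>\Delta$, it follows that

$$
G(R)\le M\big(G(bR)+\mathbf 1\{R\le\Delta\}+J(\eta,A)\big).
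$$

Multiply by $R^p$ and sum over $R=b^j$. The sum on the left is finite, because $G\le N$ and $G$ vanishes for large $R$. The first term on the right contributes at most half of it, and the second contributes at most $C\Delta^p$. The claim follows from (9), Lemma 2 and the bound $\sum_jb^{jp}\min(d^2b^{-2j},1)\le Cd^p$, which holds because $0<p<2$. ∎

### Step 2: Long moves or success deficits

Unless $f$ ranks nearby points almost as a linear function does, there is a whole ball on which success is less likely.

**Lemma 5.** *For all $L,\zeta>0$ there is $\omega\in(0,1/8]$ such that, for every $f\in\mathcal Q$, $x_0$ and $d_0$, one of the following holds.*

*(a) There is a unit vector $\nu$ such that $f(u)<f(u')$ whenever $u,u'\in B(x_0,Ld_0)$ and $\langle\nu,u'-u\rangle\ge\zeta d_0$.*

*(b) There is $z\in B(x_0,d_0/\omega)$ such that $P(u,d_0/2)\le1/2-\omega$ for all $u\in B(z,\omega d_0)$.*

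*Proof.* The position of the minimizer plays no role, so assume $x_0=0$ and $d_0=1$. Suppose that, for each $j\ge8$, some $f_j$ violates both alternatives with $\omega=1/j$. Let $P_j$ be its success probability.

For every $x\in\mathbb Q^n$ there are then points $x^j\to x$ with $P_j(x^j,1/2)\to1/2$. For large $j$, the closure $\Sigma_j(x)$ of $\{f_j\le f_j(x^j)\}$ lies in a closed half-space with $x^j$ on its boundary. Pass to a diagonal subsequence along which all these sets and half-spaces converge, in the sense of locally uniform convergence of their distance functions. The limits are closed convex sets $\Sigma(x)$, totally ordered by inclusion, and half-spaces $\Pi(x)\supseteq\Sigma(x)$ with $x\in\partial\Pi(x)$.

Each $\Sigma(x)$ contains the half-ball $\Pi(x)\cap B(x,1/2)$. Otherwise a fixed small ball in the interior of this half-ball would miss $\Sigma_j(x)$ for large $j$. The lower bound on the density would then keep $P_j(x^j,1/2)$ away from $1/2$.

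Let $w\in\Sigma(x)\cap\partial\Pi(x)$, and approach $w$ by rational points $x'$ interior to $\Sigma(x)$. As $x'$ is not interior to $\Sigma(x')$, the total order forces $\Sigma(x')\subseteq\Sigma(x)$. So $\Sigma(x)$ contains a half-ball of radius $1/2$ centered at each $x'$, and hence one centered at $w$. The latter lies in $\Pi(x)$, so it equals $\Pi(x)\cap B(w,1/2)$. Thus $\Sigma(x)\cap\partial\Pi(x)$ is nonempty, open and closed in the hyperplane $\partial\Pi(x)$, and must be the whole hyperplane.

Consequently, each $\Sigma(x)$ is either $\Pi(x)$ or a slab of width at least $1/2$. Being nested, these sets are all parallel. If one were a slab, their common intersection would be a slab of width at least $1/2$. A rational point $x$ interior to it would be interior to $\Sigma(x)$, which is impossible. Therefore

$$
\Sigma(x)=\{u:\langle\nu,u-x\rangle\le0\}\qquad(x\in\mathbb Q^n)
$$

for a single unit vector $\nu$.

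Since (a) fails, there are $u_j,u_j'\in B(0,L)$ with $\langle\nu,u_j'-u_j\rangle\ge\zeta$ and $f_j(u_j)\ge f_j(u_j')$. Along a subsequence they converge to $u$ and $u'$. Choose a rational $x$ with $\langle\nu,u\rangle<\langle\nu,x\rangle<\langle\nu,u'\rangle$. For large $j$, convexity and convergence imply that $u_j$ is interior to $\Sigma_j(x)$, while $u_j'\notin\Sigma_j(x)$. Then $f_j(u_j)\le f_j(x^j)<f_j(u_j')$, a contradiction. ∎

For a unit vector $\nu$, let $m_t=\max_i\langle-\nu,\mu_{i,t}\rangle$. These variables are independent and identically distributed, with a law that does not depend on $\nu$. Their mean $\bar m$ is positive because $\lambda\ge2$.

**Lemma 6.** *For every sufficiently large integer $T$, there are an integer $T'\ge T$ and numbers $\omega',\beta_0>0$, with $e^{\beta_0T'}\le2$, such that the following holds. If $\beta\le\beta_0$, then every $f\in\mathcal Q$ and every initial state satisfy*

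$$
\Pr\big[\|x_T-x_0\|\ge\bar mTd_0/4\big]\ge\tfrac12\qquad\text{or}\qquad Eh_{T'}\ge\omega'.
$$

*Proof.* By the law of large numbers, for large $T$ there is probability at least $3/4$ that

$$
\sum_{t<T}m_t\ge\tfrac34\bar mT\qquad\text{and}\qquad\sum_{t<T}|m_t|\le2T\,E|m_0|.
$$

Choose $L_0$ so that, with probability at least $3/4$, the first $\lambda T$ mutation vectors all have norm at most $L_0$. Apply Lemma 5 with $L=2TL_0$ and $\zeta=\bar m/4$. Put

$$
T'=\max(T,\lceil4/\omega\rceil),\qquad\rho=\frac{\bar m}{8E|m_0|}\le\frac18,\qquad\beta_0=\frac{\ln(1+\rho)}{T'}.
$$

Then $|d_t/d_0-1|\le\rho$ for all $t\le T'$.

In case (a), take the vector $\nu$ given there. With probability at least $1/2$, both events above occur. All offspring of the first $T$ generations then lie in $B(x_0,Ld_0)$, so selection gives $\langle\nu,x_t-x_{t+1}\rangle\ge d_tm_t-\zeta d_0$. Summing,

$$
\langle\nu,x_0-x_T\rangle\ge Td_0\big(\tfrac34\bar m-2\rho E|m_0|-\zeta\big)=\bar mTd_0/4.
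$$

In case (b), put $z_t=x_0+(t/T')(z-x_0)$, so that $\|z_{t+1}-z_t\|\le d_0/4$. If $x_t\in B(z_t,\omega d_0)$, then $B(z_{t+1},\omega d_0)\subseteq B(x_t,d_t)$. All $\lambda$ offspring then fall in $B(z_{t+1},\omega d_0)$ with probability at least some $\pi>0$, which depends only on $\omega$, $\lambda$ and the law of $\mu$. Under comma selection, one of them must become the parent.

Hence $x_{T'}\in B(z,\omega d_0)$ with probability at least $\pi^{T'}$. Since $d_{T'}\ge d_0/2$ and $P$ is nonincreasing in $d$, one may take $\omega'=\pi^{T'}\big((1/2+\omega)^\lambda-2^{-\lambda}\big)$. ∎

### Step 3: Closing the estimate

*Proof of Proposition 2.* Let $T$ be large, and let $\beta,\delta\le\varepsilon\le\min(\beta_0,1/2)$. By (4),

$$
E^{A_t}d_{t+1}^p\le(1+6\beta\varepsilon-\beta h_t)\,d_t^p.\tag{10}
$$

Summing over $t<N$ gives

$$
\frac1\beta Ed_N^p+E\sum_{t<N}d_t^ph_t\le\Lambda,\qquad\Lambda:=\frac{d_0^p}{\beta}+6\varepsilon S_N.\tag{11}
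$$

Call a state *mobile* if it satisfies the first alternative of Lemma 6. The terms of $S_N$ fall into three groups.

*Mobile states at times $t<N-T'$.* By the Markov property, these contribute at most

$$
2E\sum_{t<N-T'}d_t^p\,\mathbf 1\{\|x_{t+T}-x_t\|\ge\bar mTd_t/4\}.
$$

For a nonzero term, choose $j$ with $2b^j\le\bar mTd_t/4<2b^{j+1}$. The interval $(t,t+T]$ contains a $b^j$-time, since otherwise $x_t$ and $x_{t+T}$ would lie in one open ball of radius $b^j$. Each $b^j$-time belongs to at most $T$ such intervals, and $d_t^p\le CT^{-p}b^{jp}$. By Lemma 4, the contribution is at most

$$
C_1T^{1-p}(\|x_0\|^p+S_N),
$$

where $C_1$ does not depend on $T$, $\beta$, $\delta$ or $f$.

*Other states at times $t<N-T'$.* Here $E^{A_t}h_{t+T'}\ge\omega'$, and $d_t\le2d_{t+T'}$ always holds. Thus $d_t^p\le(4/\omega')E^{A_t}[d_{t+T'}^ph_{t+T'}]$. By (11), these terms contribute at most $4\Lambda/\omega'$.

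*Remaining times.* There are at most $T'$ of them, and each has $d_t\le2d_N$. By (11), they contribute at most $4T'\Lambda$.

Altogether,

$$
S_N\le C_1T^{1-p}(\|x_0\|^p+S_N)+4\Big(\frac1{\omega'}+T'\Big)\Big(\frac{d_0^p}\beta+6\varepsilon S_N\Big).
$$

First fix $T$ so that $C_1T^{1-p}\le1/4$. This fixes $T'$, $\omega'$ and $\beta_0$. Then fix $\varepsilon\le\min(\beta_0,1/2)$ so that $24\varepsilon(1/\omega'+T')\le1/4$. The terms in $S_N$ can now be absorbed on the left, and letting $N\to\infty$ proves (6).

In particular, $d_t\to0$ almost surely. Letting $N\to\infty$ in Lemma 4 shows that, for each $j$, there are almost surely only finitely many $b^j$-times. So $(x_t)$ is a Cauchy sequence. This proves part 1, and (5) gives part 2.

For part 3, the function $U$ in (7) satisfies $U\ge d^p$ and $E^{A_t}U_{t+1}=U_t-d_t^p$. If $\|x_t\|\le r$ and $h_t>\delta/2$, then (3) gives $\|x_t\|<d_t/\gamma$. In that case (6) yields $U_t\le2C_0d_t^p/(\beta\gamma^p)$. Proposition 1 therefore applies with $\theta=\gamma^p/(2C_0)$. By part 2, its event has probability one and $x_\infty=0$. ∎

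### Convex quadratics

For quadratics, an explicit function can replace the sum in (7).

*Proof of Proposition 3.* At a state $(x,d)$ with $x\ne0$, put

$$
g=Hx,\quad\tau=\operatorname{tr}H,\quad s=\frac{d\tau}{\|g\|},\quad\nu=-\frac g{\|g\|},\quad\xi=\langle\nu,\mu\rangle,\quad Y=\frac{\mu^TH\mu}\tau.
$$

Then $\xi$ is standard normal, $EY=1$, and

$$
\tfrac12-P=\Pr[0<\xi<sY/2],\qquad\lambda2^{1-\lambda}\big(\tfrac12-P\big)\le h\le\lambda\big(\tfrac12-P\big).\tag{12}
$$

By Markov's inequality, $1/2-P\le\Pr[0<\xi<\sqrt s/2]+\Pr[Y>1/\sqrt s]\le2\sqrt s$ (compare [5, Lemma 1]). Thus $h>\delta/2$ implies $s>(\delta/(4\lambda))^2$.

Conversely, let $s\ge s_0:=\bar m/(2\lambda)$, and write $\mu=\xi\nu+\mu'$, where $\mu'$ is independent of $\xi$. By the symmetry $\mu'\mapsto-\mu'$, given $\xi$ and $\mu'^TH\mu'$, there is probability at least $1/2$ that

$$
\tau Y\ge\xi^2\nu^TH\nu+\mu'^TH\mu'.
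$$

If $\nu^TH\nu\ge\tau/2$, this inequality and $\xi>4/s_0$ imply the event in (12). Otherwise, $\mu'^TH\mu'$ has mean greater than $\tau/2$, and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it exceeds $\tau/4$ with probability at least $1/12$, and then $0<\xi<s_0/8$ suffices. In both cases, $h\ge h_*$ for some $h_*\in(0,1/2]$ depending only on $\lambda$. This also holds at $x=0$, where $P=0$ and $s$ is read as $\infty$.

Set $\varepsilon_\lambda=h_*/24$ and

$$
U(x,d)=f(x)+\frac{\lambda\tau d^2}{h_*\beta}.
$$

Comparison with the offspring that maximizes $\xi$ gives $E^{A_t}f(x_{t+1})\le f(x)-\bar md\|g\|+\lambda\tau d^2/2$. Inequality (10) also holds for $p=2$ and $\varepsilon=\varepsilon_\lambda$. Hence

$$
E^{A_t}U_{t+1}-U_t\le-\bar md\|g\|+\lambda\tau d^2\big(\tfrac34-\mathbf 1\{s\ge s_0\}\big)\le-\tfrac12\bar md\|g\|-\tfrac14\lambda\tau d^2,
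$$

where the last step uses $\lambda\tau d^2<\bar md\|g\|/2$ for $s<s_0$.

If $h>\delta/2$, then $\|g\|^2\ge2\ell f(x)$ gives $d\|g\|\ge2(\delta/(4\lambda))^2\ell f(x)/\tau$. The drift is then at most $-\beta\theta U_t$ with $\theta=c\,\delta^2\ell/\tau$, where $c\in(0,1]$ depends only on $\lambda$. Proposition 1, with $p=2$ and $r=\infty$, and implication (5) complete the proof. ∎

## 6 Conclusions

The success-based $(1,\lambda)$-ES was shown to converge exponentially fast, in every dimension and for every $\lambda\ge2$, on the functions in $\mathcal Q$ that satisfy (F1) and (F2). The design rule is to adapt slowly and to aim at a success rate slightly below $1-2^{-\lambda}$. It requires no information about the objective function. Any target above that value allows premature convergence.

The constants in Proposition 2 depend on the dimension and are not explicit, so the numerically optimized rates of [1] for symmetric functions of one variable are not improved. Three questions remain open: how large the parameter region is, whether it can be made independent of the dimension beyond quadratics, and whether $\kappa^{-p}$ can be replaced by $\kappa^{-1}$.
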